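\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
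\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dw}{\,\mathrm{d}\mathbf{w}}
\newcommand{\ip}[2]{\langle\!\langle #1,\,#2\rangle\!\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Infinite Horizon Mean-Field Linear Quadratic Hamiltonian Systems with Jumps: a Short Proof of Wellposedness under Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wei, Xu and Yu on the Hamiltonian system of an infinite horizon mean-field linear quadratic control problem with jumps. The coefficients are bounded, deterministic and time-varying. The cost carries a weight $e^{2Ks}$ and satisfies the usual positive definiteness condition. We show that the Hamiltonian system is wellposed and yields the unique open-loop optimal control whenever $K$ is below the dissipation rate of the state equation, computed after the cross terms of the cost have been removed. The further restriction of $K$ to a small interval in the original theorem is not needed. The proof rests on one energy inequality for the forward equation. The adjoint of the forward solution operator solves the backward equation, and the coupled system reduces to the inversion of a uniformly positive operator.
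\end{abstract}

\noindent\textbf{Keywords:} infinite horizon, mean-field Hamiltonian system, Poisson jumps, linear quadratic control, duality

\noindent\textbf{AMS Mathematics Subject Classification.} 93E20, 60H10, 49N10

\section{Introduction}

This note concerns a mean-field linear quadratic (LQ, for short) control problem on an infinite horizon, in the framework of Wei, Xu and Yu \cite{WXY}. A complete probability space $(\Omega,\mathcal F,\mathbb P)$ carries

(i) a standard Brownian motion $W=(W_1,\dots,W_d)^\top$;

(ii) Poisson random measures $\mu_1,\dots,\mu_l$ on $\R^+\times E$, where $E=\R^l\setminus\{0\}$, with L\'evy measures $\rho_1,\dots,\rho_l$ and compensated measures $\widetilde\mu_j(\mathrm ds,\mathrm de)=\mu_j(\mathrm ds,\mathrm de)-\rho_j(\mathrm de)\dd s$.

\noindent These are mutually independent, and $\F=\{\mathcal F_s\}_{s\ge0}$ is their augmented natural filtration. Given $t\ge0$, $x_t\in L^2_{\mathcal F_t}(\Omega;\R^n)$ and an $\R^m$-valued control $u$, the state solves the mean-field stochastic differential equation (SDE, for short)
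\begin{equation}\label{state}
\left\{\begin{aligned}
\mathrm dx(s)={}&\big(Ax+\bar A\,\E[x]+Bu+\bar B\,\E[u]\big)\dd s\\
&+\sum_{i=1}^d\big(C_ix+\bar C_i\E[x]+D_iu+\bar D_i\E[u]\big)\dd W_i(s)\\
&+\sum_{j=1}^l\int_E\big(M_jx(s-)+\bar M_j\E[x(s-)]+N_ju+\bar N_j\E[u]\big)\,\widetilde\mu_j(\mathrm ds,\mathrm de),\quad s\ge t,\\
x(t)={}&x_t.
\end{aligned}\right.
\end{equation}
All the coefficients depend on $s$, and those of the jump part also on $e$. For $K\in\R$, the cost is
\begin{equation}\label{cost}
J^K(t,x_t;u)=\frac12\int_t^\infty e^{2Ks}\,\E\big[g\big(s,x(s),\E[x(s)],u(s),\E[u(s)]\big)\big]\dd s,
\end{equation}
where
\[
g(s,x,x',u,u')=\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle
+\langle\bar Qx',x'\rangle+2\langle\bar Sx',u'\rangle+\langle\bar Ru',u'\rangle .
\]

\textbf{Problem (MF-LQ).} Minimize $J^K(t,x_t;u)$ over the set $\cU^K$ of progressively measurable controls with $\E\int_t^\infty|e^{Ks}u(s)|^2\dd s<\infty$. A minimizer is called an \emph{open-loop optimal control} at $(t,x_t)$.

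\medskip
Suppose that the coefficients are bounded and deterministic, and that the positive definiteness Condition (PD) of Section 3 holds. The optimality conditions then form the Hamiltonian system \eqref{Hamil}, in which a forward SDE is fully coupled with a backward SDE (BSDE, for short). Let $\kappa_1$ and $\kappa_2$ be the dissipation rates of the mean and of the fluctuation of the state, defined in \eqref{kappa}. Let $\widetilde\kappa_1$ and $\widetilde\kappa_2$ be the same rates after the feedback which removes the cross terms, so that $\widetilde\kappa_i=\kappa_i$ if $S=\bar S=0$. The main result of \cite{WXY} (Propositions 3.8 and 3.9 there) says that the Hamiltonian system is wellposed in the space with weight $e^{2Ks}$, and gives the unique optimal control, provided that
\begin{equation}\label{window}
K<\widetilde\kappa:=\min\{\widetilde\kappa_1,\widetilde\kappa_2\}
\qquad\text{and}\qquad
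\frac{\widetilde\kappa_1-\widetilde\kappa_2}{2}\le K<\frac{\widetilde\kappa_1-\widetilde\kappa_2}{2}+\mathbf k
\end{equation}
for a certain constant $\mathbf k>0$. Our aim is a simpler proof. It needs only the first condition in \eqref{window}; see Theorems \ref{Th-0} and \ref{Th-S}.

Two routes to results of this kind are in use. The first is the method of continuation \cite{HP,PS,PW,WY}, followed in \cite{WXY} and in the later work \cite{WX} on common noise and regime switching. It requires a priori estimates for the forward equation, for the backward equation, and for a parameterized family of coupled systems. The second condition in \eqref{window} comes from the last of these. The other route obtains an optimal control from the uniform convexity of the cost and then applies the maximum principle. Tang and Meng \cite{TM} solve the finite horizon version of the present system in this way. See also \cite{DWXZ,SLY,WYY} and, for an infinite horizon with constant coefficients, \cite{SY}. This route takes the solvability of the adjoint BSDE as an input. On an infinite horizon, that input is usually obtained from a backward a priori estimate and an approximation by finite horizon equations, following Peng and Shi \cite{PS}; compare \cite[Lemmas 2.5 and 2.6]{WXY}.

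We take the second route and dispense with the separate backward theory. There are three steps.
\begin{enumerate}
\item One energy inequality shows that the solution operator $\Phi$ of the forward equation is bounded (Lemma \ref{Le-SDE}).
\item Its Hilbert space adjoint $\Phi^*$ is the solution operator of the BSDE (Lemma \ref{Le-BSDE}). This follows from an algebraic comparison with the equation $\mathrm dy=(y-h)\dd s+\mathrm d(\text{martingale})$, whose solution is a conditional expectation.
\item When there are no cross terms, the Hamiltonian system is equivalent to one linear equation for the control, with a uniformly positive operator (Theorem \ref{Th-0}).
\end{enumerate}
The backward bound is thus just $\|\Phi^*\|=\|\Phi\|$. We use no limit of finite horizon BSDEs, no a priori estimate for a coupled system, and no continuation.

The underlying ideas are known. The construction of adjoint processes by duality goes back to Bismut \cite{Bi}. L\"u and Zhang \cite{LZ} use the Riesz representation theorem to define transposition solutions of finite horizon BSDEs, and Backhoff and Silva \cite{BS} identify adjoint processes with Lagrange multipliers. The work closest to Step 2 that we know is that of Orrieri, Tessitore and Veverka \cite{OTV}. They solve an infinite horizon Brownian BSDE by estimating its truncations through duality with a dissipative forward equation, and our comparison takes the place of that truncation. The splitting into mean and fluctuation is due to Yong \cite{Yo}, and the device of weighting the two parts differently appears in \cite[Proposition 3.2]{MWY}. Mean-field coefficients are treated as operators in \cite{WYY}. The cross terms are removed as in \cite{WXY,WY}. What this note contributes is the short, complete argument assembled from these ideas, and the larger range of $K$.

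Section 2 fixes the notation and treats the forward and the backward equations. Section 3 treats the control problem and its Hamiltonian system, first without and then with cross terms, and ends with an example on the range of $K$.

\section{Preliminaries}

Fix $t\ge0$. To handle both noises at once, let
\[
\V:=(\R^n)^d\times\prod_{j=1}^lL^2(E,\rho_j;\R^n),\qquad
|\zeta|^2:=\sum_{i=1}^d|z_i|^2+\sum_{j=1}^l\int_E|k_j(e)|^2\rho_j(\mathrm de)
\]
for $\zeta=(z,k)\in\V$. For a $\V$-valued process $\zeta$, write
\[
\zeta\dw:=\sum_{i=1}^dz_i(s)\dd W_i(s)+\sum_{j=1}^l\int_Ek_j(s,e)\,\widetilde\mu_j(\mathrm ds,\mathrm de).
\]
Integrands which agree $\mathrm ds\otimes\mathrm d\mathbb P$-a.e.\ are identified, and stochastic integrals are formed with predictable representatives. In particular, $x(s-)$ and $x(s)$ define the same integrand.

For a separable Hilbert space $\mathbb H$, let $L^{2,K}_\F(\mathbb H)$ be the Hilbert space of progressively measurable processes $\varphi:[t,\infty)\times\Omega\to\mathbb H$ with $\E\int_t^\infty|e^{Ks}\varphi(s)|^2\dd s<\infty$. A progressively measurable process is \emph{locally square integrable} if this holds on every bounded interval $[t,T]$. We have $\cU^K=L^{2,K}_\F(\R^m)$, and we put
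\begin{gather*}
\cL^{2,K}_\F:=L^{2,K}_\F(\R^n)\times L^{2,K}_\F(\R^n)\times L^{2,K}_\F(\V),\\
\sH:=L^2_{\mathcal F_t}(\Omega;\R^n),\qquad \sX:=L^{2,0}_\F(\R^n),\qquad \sZ:=L^{2,0}_\F(\V).
\end{gather*}
The inner products and norms of $\sH$, $\sX$, $\sZ$ and $\cU^0$ are all written $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. The lemmas of this section are stated without the weight, which will be removed in Remark \ref{Re-K}.

An \emph{It\^o process} is a c\`adl\`ag process of the form
\[
x(s)=x(t)+\int_t^s\dot x\dd r+\int_t^s\nabla x\dw,\qquad s\ge t,
\]
where $x(t)\in\sH$, and the drift $\dot x$ and the integrand $\nabla x$ are locally square integrable. Both are determined by $x$. We use three standard facts; see \cite{Ap,Si}, and also \cite{TL} for the third.
\begin{itemize}
\item[(F1)] (It\^o's formula.) For every It\^o process $x$ and every $T\ge t$,
\[
\E|x(T)|^2=\E|x(t)|^2+\E\int_t^T\big(2\langle x,\dot x\rangle+|\nabla x|^2\big)\dd s.
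\]
\item[(F2)] A linear SDE driven by $\mathbf w$ without mean-field terms, with bounded coefficients, locally square integrable free terms and initial value in $\sH$, is solved by exactly one It\^o process.
\item[(F3)] (Martingale representation.) Every square integrable $\R^n$-valued $\F$-martingale on $[t,\infty)$ has a version which is an It\^o process with zero drift.
\end{itemize}

For a process $\varphi$, put $\varphi^{(1)}:=\varphi-\E[\varphi]$ and $\varphi^{(2)}:=\E[\varphi]$. For a pair of bounded deterministic coefficients $\Gamma,\bar\Gamma$, put $\Gamma^1:=\Gamma$ and $\Gamma^2:=\Gamma+\bar\Gamma$. The pair defines the operator
\begin{equation}\label{op}
\varphi\longmapsto\Gamma\varphi+\bar\Gamma\,\E[\varphi]=\Gamma^1\varphi^{(1)}+\Gamma^2\varphi^{(2)},
\end{equation}
which we denote by the corresponding calligraphic letter. For instance, $\cA x=Ax+\bar A\,\E[x]$. Such an operator acts at each time separately and is bounded on the weighted spaces for every $K$. Since
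\[
\E\langle\varphi,\psi\rangle=\E\langle\varphi^{(1)},\psi^{(1)}\rangle+\langle\varphi^{(2)},\psi^{(2)}\rangle,
\]
its adjoint is the operator with components $(\Gamma^1)^\top,(\Gamma^2)^\top$, and it is nonnegative if both components are. Sums, products and inverses are also computed componentwise.

Let $\sI$ be the vector space of It\^o processes $x$ with $x\in\sX$ and $\dot x\in\sX$.

\begin{lemma}\label{Le-parts}
If $x,y\in\sI$, then $\nabla x,\nabla y\in\sZ$ and
\begin{equation}\label{parts}
\ip{x(t)}{y(t)}+\ip{\dot x}{y}+\ip{x}{\dot y}+\ip{\nabla x}{\nabla y}=0.
\end{equation}
\end{lemma}

\begin{proof}
As $T\to\infty$, the right-hand side of (F1) tends to $\|x(t)\|^2+2\ip{x}{\dot x}+\|\nabla x\|^2\in(-\infty,\infty]$. The left-hand side is an integrable function of $T$, so this limit is $0$. Hence $\nabla x\in\sZ$, and \eqref{parts} holds for $y=x$. The general case follows by polarization.
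\end{proof}

\subsection{Infinite horizon mean-field SDEs with jumps}

We collect the diffusion and jump coefficients of the state into one linear map $\bC(s):\R^n\to\V$. This map and its transpose are
\[
\bC(s)x:=\big((C_i(s)x)_i,(M_j(s,\cdot)x)_j\big),\qquad
\bC(s)^\top\zeta=\sum_{i=1}^dC_i^\top z_i+\sum_{j=1}^l\int_EM_j^\top k_j\,\rho_j(\mathrm de).
\]
In the same way, $\bar\bC$ is built from $(\bar C_i,\bar M_j)$, and $\bD,\bar\bD:\R^m\to\V$ from $(D_i,N_j)$ and $(\bar D_i,\bar N_j)$. The associated operators \eqref{op} are $\cC$ and $\cD$.

\medskip
\noindent\textbf{Assumption (H$_1$).} The coefficients $A,\bar A,\bC,\bar\bC$ are deterministic, measurable and bounded in $s$.

\medskip
For the jump coefficients, this means boundedness of their $L^2(\rho_j)$-norms. The dissipation rates are
\begin{equation}\label{kappa}
\begin{aligned}
\kappa_1&:=-\frac12\esssup_{s\ge t}\lambda_{\max}\big(A^2+(A^2)^\top\big),\\
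\kappa_2&:=-\frac12\esssup_{s\ge t}\lambda_{\max}\big(A^1+(A^1)^\top+(\bC^1)^\top\bC^1\big),\qquad
\kappa:=\min\{\kappa_1,\kappa_2\}.
\end{aligned}
\end{equation}
(The rates in \cite{WXY} are defined with suprema, so they are no larger than these.) Consider the equation
\begin{equation}\label{SDE}
\mathrm dx=(\cA x+b)\dd s+(\cC x+\sigma)\dw,\qquad x(t)=\xi,
\end{equation}
where $\xi\in\sH$ and $b,\sigma$ are locally square integrable. Under (H$_1$), it is solved by exactly one It\^o process. Indeed, the mean of a solution must solve the linear ordinary differential equation $\dot a=A^2a+\E[b]$, $a(t)=\E[\xi]$. Inserting $a$ in place of $\E[x]$ gives an equation covered by (F2), and its solution has mean $a$. In particular, \eqref{state} has a unique solution whenever its coefficients are bounded and $u$ is locally square integrable.

\begin{lemma}\label{Le-SDE}
Assume {\rm(H$_1$)} and $\kappa>0$. For $(\xi,b,\sigma)\in\sH\times\sX\times\sZ$, the solution $x=:\Phi(\xi,b,\sigma)$ of \eqref{SDE} belongs to $\sI$. The linear operator $\Phi:\sH\times\sX\times\sZ\to\sX$ is bounded, with a bound depending only on $\kappa$ and on a common bound $\beta$ for the operator norms of $\bC^1(s)$ and $\bC^2(s)$.
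\end{lemma}

\begin{proof}
Let $\lambda:=1+\beta^2/(2\kappa)$ and $V(s):=\E|x^{(1)}(s)|^2+\lambda|x^{(2)}(s)|^2$. The process $x^{(1)}$ has drift $A^1x^{(1)}+b^{(1)}$ and integrand $\cC x+\sigma$, while $x^{(2)}$ has drift $A^2x^{(2)}+b^{(2)}$ and integrand $0$. Also $\E|\cC x|^2=\E|\bC^1x^{(1)}|^2+|\bC^2x^{(2)}|^2$. By (F1), $V$ is locally absolutely continuous, and for a.e.\ $s$,
\begin{align*}
V'={}&\E\big[2\langle A^1x^{(1)},x^{(1)}\rangle+|\bC^1x^{(1)}|^2\big]
+\big[2\lambda\langle A^2x^{(2)},x^{(2)}\rangle+|\bC^2x^{(2)}|^2\big]\\
&+\E\big[2\langle x^{(1)}+\lambda x^{(2)},b\rangle+2\langle\cC x,\sigma\rangle+|\sigma|^2\big].
\end{align*}
By \eqref{kappa}, the first term is at most $-2\kappa\E|x^{(1)}|^2$, and the second is at most $(\beta^2-2\lambda\kappa)|x^{(2)}|^2=-2\kappa|x^{(2)}|^2$. By Young's inequality, the third is at most $\kappa\E|x|^2+c\,\E[|b|^2+|\sigma|^2]$, where $c:=1+2(\lambda^2+\beta^2)/\kappa$. Therefore
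\[
V'\le-\kappa\,\E|x|^2+c\,\E\big[|b|^2+|\sigma|^2\big].
\]
Since $V\ge0$, integration gives $\kappa\|x\|^2\le\lambda\|\xi\|^2+c\|b\|^2+c\|\sigma\|^2$. Finally, $\dot x=\cA x+b\in\sX$.
\end{proof}

\subsection{Infinite horizon mean-field BSDEs with jumps}

For $f\in\sX$, consider
\begin{equation}\label{BSDE}
\mathrm dy=-(\cA^*y+\cC^*\zeta+f)\dd s+\zeta\dw,\qquad s\ge t.
\end{equation}
A solution is a pair $(y,\zeta)\in\sX\times\sZ$ which satisfies the equation in integral form on every interval $[t,T]$. Since $y(T)$ is square integrable for a.e.\ $T$, the equation gives $y(t)\in\sH$. Thus a solution has $y\in\sI$ and $\zeta=\nabla y$.

\begin{lemma}\label{Le-BSDE}
Assume {\rm(H$_1$)} and $\kappa>0$. For every $f\in\sX$, equation \eqref{BSDE} has exactly one solution, and
\begin{equation}\label{dual}
(y(t),y,\zeta)=\Phi^*f.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Uniqueness.} Let $(y,\zeta)$ be a solution, and apply \eqref{parts} to $y$ and $x=\Phi(\xi,b,\sigma)$. The terms containing $\cA$ and $\cC$ cancel, leaving
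\[
\ip{x}{f}=\ip{\xi}{y(t)}+\ip{b}{y}+\ip{\sigma}{\zeta}.
\]
As $(\xi,b,\sigma)$ is arbitrary, this is \eqref{dual}.

\emph{Existence when $\cA=-I$ and $\cC=0$.} In this case $\kappa=1$, and we call the forward solution operator $\Phi_0$. For $h\in\sX$, put
\begin{equation}\label{explicit}
\begin{aligned}
y(s):={}&\E\Big[\int_s^\infty e^{s-r}h(r)\dd r\,\Big|\,\mathcal F_s\Big]\\
={}&e^s\Big(\E\Big[\int_t^\infty e^{-r}h(r)\dd r\,\Big|\,\mathcal F_s\Big]-\int_t^se^{-r}h(r)\dd r\Big).
\end{aligned}
\end{equation}
Jensen's inequality gives $\E|y(s)|^2\le\int_s^\infty e^{s-r}\E|h(r)|^2\dd r$, so $\|y\|\le\|h\|$. By (F3) and the second expression, $y$ is an It\^o process with $\dot y=y-h$. Hence $(y,\nabla y)$ solves \eqref{BSDE} in this case, with $h$ in place of $f$. By the first part of the proof, $(y(t),y,\nabla y)=\Phi_0^*h$.

\emph{Existence in general.} Put
\[
(\eta,p,q):=\Phi^*f,\qquad h:=p+\cA^*p+\cC^*q+f.
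\]
We claim that $\Phi_0^*h=(\eta,p,q)$. Let $x=\Phi_0(\xi,b,\sigma)$, so that $\dot x=b-x$ and $\nabla x=\sigma$. The same process can be written $x=\Phi(\xi,\,b-x-\cA x,\,\sigma-\cC x)$. Consequently
\[
\ip{x}{f}=\ip{\xi}{\eta}+\ip{b-x-\cA x}{p}+\ip{\sigma-\cC x}{q}.
\]
Moving the terms containing $x$ to the left gives $\ip{x}{h}=\ip{\xi}{\eta}+\ip{b}{p}+\ip{\sigma}{q}$, which proves the claim. For this $h$, the process \eqref{explicit} therefore satisfies $y=p$ and $\nabla y=q$. Its drift is
\[
\dot y=y-h=-(\cA^*y+\cC^*\nabla y+f),
\]
so $(y,\nabla y)$ solves \eqref{BSDE}.
\end{proof}

\section{The Mean-Field LQ Problem and its Hamiltonian System}

We return to Problem (MF-LQ). The remaining hypotheses are those of \cite{WXY}.

\medskip
\noindent\textbf{Assumption (H$_2$).} The coefficients $B,\bar B,\bD,\bar\bD,Q,\bar Q,S,\bar S,R,\bar R$ are deterministic, measurable and bounded in $s$. The matrices $Q,\bar Q,R,\bar R$ are symmetric.

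\medskip
\noindent\textbf{Condition (PD).} There is $\delta>0$ such that, for $\iota=1,2$ and a.e.\ $s$,
\[
R^\iota(s)\ge\delta I,\qquad
\begin{pmatrix}Q^\iota(s)&S^\iota(s)^\top\\ S^\iota(s)&R^\iota(s)\end{pmatrix}\ge0.
\]

Under these hypotheses, the operators
\begin{equation}\label{tilde}
\widetilde\cA:=\cA-\cB\cR^{-1}\cS,\qquad
\widetilde\cC:=\cC-\cD\cR^{-1}\cS,\qquad
\widetilde\cQ:=\cQ-\cS^*\cR^{-1}\cS
\end{equation}
are again of the form \eqref{op}, with bounded coefficients. The components of $\widetilde\cQ$ are the Schur complements of $R^\iota$ in the matrices above, so $\widetilde\cQ\ge0$. The state equation and the cost read
\begin{equation}\label{state-op}
\mathrm dx=(\cA x+\cB u)\dd s+(\cC x+\cD u)\dw,\qquad x(t)=x_t,
\end{equation}
and
\begin{equation}\label{cost-op}
\begin{aligned}
J^K(t,x_t;u)&=\frac12\int_t^\infty e^{2Ks}\,\E\big[\langle\cQ x,x\rangle+2\langle\cS x,u\rangle+\langle\cR u,u\rangle\big]\dd s\\
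&=\frac12\int_t^\infty e^{2Ks}\,\E\big[\langle\widetilde\cQ x,x\rangle+\langle\cR v,v\rangle\big]\dd s,
\qquad v:=u+\cR^{-1}\cS x.
\end{aligned}
\end{equation}
The last expectation is nonnegative. Hence the cost is defined in $[0,\infty]$ for every $K$ and every $u\in\cU^K$. It is finite if $x\in L^{2,K}_\F(\R^n)$, and then the expectation and the time integral in \eqref{cost} may be interchanged.

The \emph{adjoint equation} of a control $u$ with state $x$ is
\begin{equation}\label{adjoint}
\mathrm dy=-\big((2KI+\cA^*)y+\cC^*\zeta+\cQ x+\cS^*u\big)\dd s+\zeta\dw,\qquad s\ge t.
\end{equation}

\begin{remark}\label{Re-K}
Multiply $x,u,y,\zeta$ by $e^{Ks}$, and $x_t$ by $e^{Kt}$. Then \eqref{state-op}, \eqref{cost-op} and \eqref{adjoint} keep their form, with $K$ replaced by $0$ and $A$ replaced by $A+KI$. By \eqref{kappa}, the rate $\kappa$ becomes $\kappa-K$. Whenever $K<\kappa$, we may therefore assume that $K=0$ and $\kappa>0$.
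\end{remark}

We first recover the maximum principle \cite[Lemma 3.2]{WXY}.

\begin{lemma}\label{Le-MP}
Assume {\rm(H$_1$)}, {\rm(H$_2$)}, {\rm(PD)} and $K<\kappa$. Let $x_t\in\sH$ and $u\in\cU^K$. Then \eqref{state-op} and \eqref{adjoint} have exactly one solution $(x,y,\zeta)\in\cL^{2,K}_\F$. The control $u$ is optimal at $(t,x_t)$ if and only if
\begin{equation}\label{stationary}
\cB^*y+\cD^*\zeta+\cS x+\cR u=0.
\end{equation}
\end{lemma}

\begin{proof}
Take $K=0$ and $\kappa>0$. Put $x^0:=\Phi(x_t,0,0)$, and define the bounded operator $\Psi:\cU^0\to\sX$ by $\Psi u:=\Phi(0,\cB u,\cD u)$. By Lemmas \ref{Le-SDE} and \ref{Le-BSDE}, the unique solution is given by
\begin{equation}\label{xy}
x=x^0+\Psi u,\qquad (y(t),y,\zeta)=\Phi^*(\cQ x+\cS^*u).
\end{equation}
By the definition of $\Psi$, it follows that
\begin{equation}\label{Psi}
\cB^*y+\cD^*\zeta=\Psi^*(\cQ x+\cS^*u).
\end{equation}
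For $u'\in\cU^0$ and $\varepsilon\in\R$, the state of $u+\varepsilon u'$ is $x+\varepsilon\Psi u'$. Expanding the cost, we obtain
\[
J^0(t,x_t;u+\varepsilon u')-J^0(t,x_t;u)
=\varepsilon\ip{\Psi^*(\cQ x+\cS^*u)+\cS x+\cR u}{u'}+\varepsilon^2J^0(t,0;u').
\]
Here $0\le J^0(t,0;u')<\infty$. So $u$ is optimal exactly when the coefficient of $\varepsilon$ vanishes for all $u'$. By \eqref{Psi}, this is \eqref{stationary}.
\end{proof}

With $\Lambda:=\cB^*y+\cD^*\zeta$, condition \eqref{stationary} says that the control equals
\begin{equation}\label{optimal-u}
u^*:=-\cR^{-1}(\Lambda+\cS x).
\end{equation}
Eliminating the control from \eqref{state-op} and \eqref{adjoint} by this formula gives the \emph{Hamiltonian system}
\begin{equation}\label{Hamil}
\left\{\begin{aligned}
&\mathrm dx=\big(\widetilde\cA x-\cB\cR^{-1}\Lambda\big)\dd s+\big(\widetilde\cC x-\cD\cR^{-1}\Lambda\big)\dw,\\
&\mathrm dy=-\big(\widetilde\cQ x+(2KI+\widetilde\cA^*)y+\widetilde\cC^*\zeta\big)\dd s+\zeta\dw,\qquad s\ge t,\\
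&x(t)=x_t,\qquad \Lambda=\cB^*y+\cD^*\zeta.
\end{aligned}\right.
\end{equation}
Its unknown is $\theta=(x,y,\zeta)=(x,y,z,k)$. When the operators are written out by \eqref{op}, this is system (3.6) of \cite{WXY}.

\begin{lemma}\label{Le-equiv}
Assume {\rm(H$_1$)}, {\rm(H$_2$)}, {\rm(PD)} and $K<\kappa$, and let $x_t\in\sH$. Then \eqref{optimal-u} is a bijection from the set of solutions of \eqref{Hamil} in $\cL^{2,K}_\F$ onto the set of open-loop optimal controls at $(t,x_t)$.
\end{lemma}

\begin{proof}
A pair $(\theta,u)\in\cL^{2,K}_\F\times\cU^K$ satisfies \eqref{Hamil} and $u=u^*$ if and only if it satisfies \eqref{state-op}, \eqref{adjoint} and \eqref{stationary}. By Lemma \ref{Le-MP}, a control $u$ occurs in such a pair if and only if it is optimal, and then it determines $\theta$.
\end{proof}

\subsection{The case without cross terms}

\begin{theorem}\label{Th-0}
Assume {\rm(H$_1$)}, {\rm(H$_2$)}, {\rm(PD)}, $S=\bar S=0$ and $K<\kappa$. Then the following statements hold.
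\begin{enumerate}
\item[\rm(i)] For every $x_t\in\sH$, system \eqref{Hamil} has exactly one solution $\theta\in\cL^{2,K}_\F$.
\item[\rm(ii)] The control $u^*$ in \eqref{optimal-u} belongs to $\cU^K$ and is the only open-loop optimal control at $(t,x_t)$.
\item[\rm(iii)] There is a constant $c_0$, depending only on $\kappa-K$, $\delta$ and the bounds in {\rm(H$_1$)} and {\rm(H$_2$)}, such that
\begin{equation}\label{estimate}
\E\Big[|e^{Kt}y(t)|^2+\int_t^\infty|e^{Ks}\theta(s)|^2\dd s\Big]\le c_0\,\E|e^{Kt}x_t|^2.
\end{equation}
If $\bar\theta$ is the solution with initial state $\bar x_t\in\sH$, then \eqref{estimate} also holds with $y-\bar y$, $\theta-\bar\theta$, $x_t-\bar x_t$ in place of $y$, $\theta$, $x_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark \ref{Re-K}, take $K=0$ and $\kappa>0$. Since $\cS=0$, formulas \eqref{xy} and \eqref{Psi} turn the optimality condition \eqref{stationary} into
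\[
(\cR+\Psi^*\cQ\Psi)u=-\Psi^*\cQ x^0.
\]
By (PD), the bounded self-adjoint operator $\cR+\Psi^*\cQ\Psi$ on $\cU^0$ is at least $\delta I$. It is therefore invertible, and its inverse has norm at most $1/\delta$. So there is exactly one optimal control, and Lemma \ref{Le-equiv} gives (i) and (ii). Explicitly,
\begin{gather*}
x^0=\Phi(x_t,0,0),\qquad u^*=-(\cR+\Psi^*\cQ\Psi)^{-1}\Psi^*\cQ x^0,\\
x=x^0+\Psi u^*,\qquad (y(t),y,\zeta)=\Phi^*\cQ x.
\end{gather*}
All the operators here are linear. By Lemma \ref{Le-SDE}, their norms are bounded in terms of the quantities listed in (iii). This proves (iii).
\end{proof}

\subsection{The case of general cross terms}

Let $\widetilde\kappa_1,\widetilde\kappa_2,\widetilde\kappa$ be defined by \eqref{kappa}, with $A^\iota$ and $\bC^\iota$ replaced by the components of $\widetilde\cA$ and $\widetilde\cC$, namely
\[
A^\iota-B^\iota(R^\iota)^{-1}S^\iota\qquad\text{and}\qquad \bC^\iota-\bD^\iota(R^\iota)^{-1}S^\iota,\qquad \iota=1,2.
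\]

\begin{theorem}\label{Th-S}
Assume {\rm(H$_1$)}, {\rm(H$_2$)}, {\rm(PD)} and $K<\widetilde\kappa$. Then statements {\rm(i)--(iii)} of Theorem \ref{Th-0} hold, with $\widetilde\kappa-K$ in place of $\kappa-K$ in {\rm(iii)}.
\end{theorem}

\begin{proof}
Consider the auxiliary problem in which $(\cA,\cC,\cQ,\cS)$ is replaced by $(\widetilde\cA,\widetilde\cC,\widetilde\cQ,0)$. It satisfies (H$_1$), (H$_2$) and (PD), and its dissipation rate is $\widetilde\kappa$. Its Hamiltonian system is \eqref{Hamil} itself, so Theorem \ref{Th-0} gives (i) and (iii).

Write $J$ and $\widetilde J$ for the original and the auxiliary cost at $(t,x_t)$, and let $(x,y,\zeta)$ be the solution of \eqref{Hamil}. By Theorem \ref{Th-0}, $v^*:=-\cR^{-1}\Lambda$ is the only minimizer of $\widetilde J$ on $\cU^K$. The control $u^*=v^*-\cR^{-1}\cS x$ belongs to $\cU^K$ and has state $x$ in \eqref{state-op}. By \eqref{cost-op}, $J(u^*)=\widetilde J(v^*)<\infty$.

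Now let $u\in\cU^K$ satisfy $J(u)\le J(u^*)$. Let $x^u$ be its state, and put $v:=u+\cR^{-1}\cS x^u$. Since $J(u)$ is finite, \eqref{cost-op} and $\cR\ge\delta I$ show that $v\in\cU^K$. By \eqref{tilde}, $x^u$ is also the state of $v$ in the auxiliary problem. Thus $\widetilde J(v)=J(u)\le\widetilde J(v^*)$. It follows that $v=v^*$, hence $x^u=x$, hence $u=u^*$. This proves (ii).
\end{proof}

Theorems \ref{Th-0} and \ref{Th-S} contain Propositions 3.8 and 3.9 of \cite{WXY}, respectively. We close with a reduced form of Example 3.1 of that paper. It shows that dropping the second condition in \eqref{window} can enlarge the range of $K$, and that the hypothesis $K<\widetilde\kappa$ cannot in general be replaced by $K\le\widetilde\kappa$ or by $K<\kappa$.

\begin{example}
Let $n=m=1$, $A=S=-1$ and $B=Q=R=1$, with all other coefficients zero. Then
\[
\mathrm dx=(u-x)\dd s,\qquad J^K(t,x_t;u)=\frac12\int_t^\infty e^{2Ks}\,\E|u-x|^2\dd s.
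\]
Here $\kappa=1$ and $\widetilde\kappa_1=\widetilde\kappa_2=0$, so no $K$ satisfies \eqref{window}. The Hamiltonian system is
\[
\mathrm dx=-y\dd s,\qquad \mathrm dy=-2Ky\dd s+\zeta\dw,\qquad x(t)=x_t.
\]
Theorem \ref{Th-S} applies for every $K<0$. The solution is $\theta\equiv(x_t,0,0)$, and the optimal control is $u^*\equiv x_t$.

For $K=0=\widetilde\kappa<\kappa$, the component $y$ of any solution in $\cL^{2,0}_\F$ is a martingale. The function $\E|y(\cdot)|^2$ is then nondecreasing and integrable on $[t,\infty)$, so $y=0$ and $x\equiv x_t$. Hence there is no solution in $\cL^{2,0}_\F$ unless $x_t=0$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Ap} D. Applebaum, \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed., Cambridge University Press, 2009.

\bibitem{BS} J. Backhoff and F. J. Silva, \emph{Some sensitivity results in stochastic optimal control: a Lagrange multiplier point of view}, arXiv:1404.0586.

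\bibitem{Bi} J.-M. Bismut, \emph{Conjugate convex functions in optimal stochastic control}, J. Math. Anal. Appl., 44 (1973), 384--404.

\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, \emph{Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach}, arXiv:2605.13204.

\bibitem{HP} Y. Hu and S. Peng, \emph{Solution of forward-backward stochastic differential equations}, Probab. Theory Related Fields, 103 (1995), 273--283.

\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Well-posedness of backward stochastic differential equations with general filtration}, arXiv:1010.0026.

\bibitem{MWY} H. Mei, Q. Wei and J. Yong, \emph{Linear-quadratic optimal control for mean-field stochastic differential equations in infinite-horizon with regime switching}, arXiv:2501.00981.

\bibitem{OTV} C. Orrieri, G. Tessitore and P. Veverka, \emph{Ergodic maximum principle for stochastic systems}, arXiv:1610.07027.

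\bibitem{PS} S. Peng and Y. Shi, \emph{Infinite horizon forward-backward stochastic differential equations}, Stochastic Process. Appl., 85 (2000), 75--92.

\bibitem{PW} S. Peng and Z. Wu, \emph{Fully coupled forward-backward stochastic differential equations and applications to optimal control}, SIAM J. Control Optim., 37 (1999), 825--843.

\bibitem{Si} R. Situ, \emph{Theory of Stochastic Differential Equations with Jumps and Applications}, Springer, 2005.

\bibitem{SLY} J. Sun, X. Li and J. Yong, \emph{Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems}, SIAM J. Control Optim., 54 (2016), 2274--2308.

\bibitem{SY} J. Sun and J. Yong, \emph{Stochastic linear quadratic optimal control problems in infinite horizon}, Appl. Math. Optim., 78 (2018), 145--183.

\bibitem{TM} M. Tang and Q. Meng, \emph{Linear-quadratic optimal control problems for mean-field stochastic differential equations with jumps}, arXiv:1610.03193.

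\bibitem{TL} S. Tang and X. Li, \emph{Necessary conditions for optimal control of stochastic systems with random jumps}, SIAM J. Control Optim., 32 (1994), 1447--1475.

\bibitem{WX} Q. Wei and Y. Xu, \emph{Infinite horizon linear quadratic mean field control and game problems with common noise and regime switching via conditional McKean--Vlasov FBSDEs}, arXiv:2511.17023.

\bibitem{WXY} Q. Wei, Y. Xu and Z. Yu, \emph{Infinite horizon mean-field linear quadratic optimal control problems with jumps and the related Hamiltonian systems}, arXiv:2311.07018.

\bibitem{WYY} Q. Wei, J. Yong and Z. Yu, \emph{Linear quadratic stochastic optimal control problems with operator coefficients: open-loop solutions}, ESAIM Control Optim. Calc. Var., 25 (2019), Paper No.~17.

\bibitem{WY} Q. Wei and Z. Yu, \emph{Infinite horizon forward-backward SDEs and open-loop optimal controls for stochastic linear-quadratic problems with random coefficients}, SIAM J. Control Optim., 59 (2021), 2594--2623.

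\bibitem{Yo} J. Yong, \emph{Linear-quadratic optimal control problems for mean-field stochastic differential equations}, SIAM J. Control Optim., 51 (2013), 2809--2838.

\end{thebibliography}

\end{document}
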